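\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\bN}{\mathbf N}
\DeclareMathOperator{\rk}{rk}

\title{\bf The Local Minima of the Minimax Spirality Problem\\ Have Order Type $\omega^\omega$ for Almost All End Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the local minimizers of spirality, the supremum norm of the arc-length derivative of curvature, among planar curves of fixed length with prescribed endpoints, end tangents and end curvatures. The curvature is not constrained, the endpoints are distinct, and the length exceeds their distance. For all such data we construct infinitely many strict local minimizers of bounded spirality, each of which chatters into and out of a straight segment. For any end angles and end curvatures, and almost every choice of endpoints and length, we prove that the spiralities of all local minimizers form a well-ordered set of order type exactly $\omega^\omega$. For these data the element in position $\omega^m$ grows like $m^2$, and below any level only finitely many of the values come from local minimizers with finitely many arcs.
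\end{abstract}

\noindent{\bf Key words.} Minimax spirality, Euler spirals, Local minimizers, Fuller's phenomenon, Well-ordering.

\noindent{\bf AMS subject classifications.} Primary 49K15; Secondary 53A04, 32B20.

\section{Introduction}

Let $z:[0,L]\to\mathbb C$ be a planar curve with unit tangent $\dot z=e^{i\theta}$, and put $Z=z(L)-z(0)$. Kaya, Noakes and Schrader \cite{KNS} introduced the problem of {\em minimax spirality},
\[
\mbox{(P)}\left\{\begin{array}{rl}
\min & b(\theta):=\|\ddot\theta\|_\infty\,,\qquad\theta\in W^{2,\infty}(0,L),\\[1mm]
\mbox{s.t.} & \theta(0)=\theta_0,\quad\theta(L)=\theta_f,\quad\dot\theta(0)=\kappa_0,\quad\dot\theta(L)=\kappa_f,\quad\int_0^Le^{i\theta}\,dt=Z .
\end{array}\right.
\]
We treat their case of unconstrained curvature, and we call $b(\theta)$ the spirality of the curve. The following holds throughout.

\begin{assumption}\label{ass}
$0<|Z|<L$.
\end{assumption}

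A feasible $\theta$ is a {\em local minimizer} if $b(\tilde\theta)\ge b(\theta)$ for all feasible $\tilde\theta$ near $\theta$ in $C^1$, that is, for all curves near $z$ in $C^2$. It is {\em strict} if equality holds only for $\tilde\theta=\theta$. This topology allows the switching times of $\ddot\theta$ to move. Our object of study is the set
\[
\cB=\{b(\theta):\ \theta\mbox{ is a local minimizer of (P)}\}.
\]

\subsection{Related problems and relevance}

It is shown in \cite{KNS} that a solution which does not chatter is a segment, a circular arc or a concatenation of Euler spirals. The computations there, made with a local solver, produce four different critical curves for one set of data. For another they suggest chattering, whose existence is left open. One would therefore like to know how many local minimizers there are, how their values are arranged, and what part chattering plays.

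Chattering is known in the companion problem of shortest paths with bounded spirality. Boissonnat, C\'er\'ezo and Leblond \cite{BCL} showed that a generic shortest path containing a segment has infinitely many spiral arcs. Sussmann \cite{Sus} showed that chattering occurs, and Degtiariova-Kostova and Kostov \cite{DK} that it is generic for distant endpoints. The local theory of junctions with singular arcs is due to Fuller \cite{Ful} and to Zelikin and Borisov \cite{ZB}. These works do not describe the set of local minimizers.

For the bending energy, local minimality is very restrictive: a stable clamped elastica has at most two interior inflection points (Sachkov \cite{Sac}; see Miura and Yoshizawa \cite{MY} for extensions). For the length-penalized $L^2$ norm of spirality, Okabe and Wheeler \cite{OW} recently constructed infinitely many closed critical curves, with energies tending to infinity. They use Fresnel asymptotics of highly wound arcs, as we do in Section~\ref{sec:constr}.

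We borrow two ideas from the theory of fourth-order equations. Kalies, Kwapisz and VanderVorst \cite{KKV} find local minimizers by prescribing the number of oscillations about a saddle-focus. Van den Berg and Vandervorst \cite{VV} reduce the action to a sum over monotone laps. Our conclusion has the same form as the J{\o}rgensen--Thurston theorem on volumes of hyperbolic $3$-manifolds \cite{Gro}, although the proofs are unrelated.

\subsection{Contribution}

Recall that $\omega^m$ is the order type of $\mathbb N^m$ in the lexicographic order, and that $\omega^\omega=\sup_m\omega^m$.

For all data satisfying Assumption~\ref{ass}, we construct strict local minimizers of spirality at most $Cm^2$ whose values have order type $\omega^m$ (Theorem~\ref{thm1}). All of them chatter. Thus Fuller's phenomenon occurs among the local minimizers for every such set of data.

The main result, Theorem~\ref{thm2}, concerns all local minimizers. For any $\theta_0,\theta_f,\kappa_0,\kappa_f$ and almost every $(Z,L)$, the set $\cB$ is well ordered, of order type $\omega^\omega$. Apart from a locally finite set, its elements are attained only by chattering curves.

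The mechanism is as follows. A curve can pass close to a straight line through a large but finite number of small oscillations. We call such a passage a neck. At a local minimizer, a neck is always slightly cheaper than chattering all the way to the line and back. Each neck therefore produces values that accumulate from below, and $m$ necks produce $\omega^m$. The larger part of the work is to show that, for almost all data, values can accumulate in no other way.

Section~\ref{sec:reform} reformulates the optimality conditions and Section~\ref{sec:necks} analyses necks. Section~\ref{sec:constr} constructs local minimizers, and Section~\ref{sec:class} determines the order type of $\cB$. The letters $c,C$ denote positive constants, and $\asymp$ denotes equality up to such factors.

\section{Reformulations and Maximum Principle}\label{sec:reform}

\subsection{Critical pairs}

Let $\theta$ be a local minimizer with $b=b(\theta)>0$. The maximum principle \cite[Section 2.2]{KNS} provides $\rho\ge0$, $\phi\in\R$ and a switching function $\lambda\not\equiv0$ with
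\begin{equation}\label{pmp}
\ddot\lambda=\rho\sin(\theta-\phi),\qquad\lambda\ddot\theta=-b|\lambda|\quad\mbox{a.e.}
\end{equation}
(Our $\phi$ differs from theirs by $\pi$. If $\lambda\equiv0$, then $\rho=0$ because $\theta$ is not constant, and all multipliers vanish.) A feasible $\theta$ and a function $\lambda$ satisfying \eqref{pmp} and $\rho+|\lambda(0)|+|\dot\lambda(0)|=1$ form a {\em critical pair}; here we allow $b=0$. By the Arzel\`a--Ascoli theorem and weak$^*$ convergence of $\ddot\theta$, the critical pairs with $b\le\beta$ form a compact subset of $C^1\times C^3$, on which $b$ is continuous.

Suppose that $b,\rho>0$. Put $r=b^{-1/2}$ and $\vt(t)=\theta(rt)-\phi$, and replace $\lambda$ by $\lambda(rt)/(\rho r^2)$. The {\em state} $(\vt,\kappa,\lambda,y)$ then solves
\begin{equation}\label{sys}
\dot\vt=\kappa,\quad\dot\kappa=u,\quad\dot\lambda=y,\quad\dot y=\sin\vt,\qquad|u|\le1,\quad u\lambda=-|\lambda|
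\end{equation}
on $[0,L/r]$, with $\kappa=r\kappa_0$ and $\kappa=r\kappa_f$ at the ends. Write
\[
U(\vt)=1-\cos\vt,\qquad A=\int U(\vt)\,dt,\qquad Y=\int\sin\vt\,dt,
\]
and call $A$ the {\em action}. The integral constraint in (P) becomes
\begin{equation}\label{constr}
L=\operatorname{Re}(Ze^{-i\phi})+rA,\qquad\operatorname{Im}(Ze^{-i\phi})=rY .
\end{equation}
Along a solution of \eqref{sys}, the quantity $h=\kappa y+|\lambda|-U(\vt)$ is constant, and $Y=[y]$. Brackets denote the final value minus the initial value. The system is invariant under time reversal, a change of sign of the state, and $\vt\mapsto\vt+2\pi$. An {\em arc} is a maximal interval on which $u=1$ or $u=-1$; the curve is an Euler spiral there.

If $\lambda$ and its first three derivatives vanish at some time, then $\rho>0$, $b>0$, and the state is $(\vt,0,0,0)$ with $\vt\in\pi\Z$. We say that the solution is {\em at rest} if $\vt\in2\pi\Z$, and {\em opposed} otherwise. A rest interval is a straight segment. To measure the distance from rest, put
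\[
R=(\kappa^{12}+\vt^6+y^4+|\lambda|^3)^{1/12}.
\]

\begin{lemma}[Rest in Finite Time]\label{lem:rest}
Consider a solution of \eqref{sys}.
\begin{itemize}
\item[(a)] On an interval where $|\vt|\le1$, the set of rest times is connected or empty. If also $R\le\eps$ there, the remaining times have measure at most $C\eps$.
\item[(b)] If there is no interior rest time, the duration is at most $C(1+A)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $|\dot R|\le3$. Where $R>0$,
\[
(\vt y-\kappa\lambda)^{\cdot}=\vt\sin\vt+|\lambda|,\qquad
(\vt\kappa^3)^{\cdot}\ge\tfrac12\kappa^4-\tfrac92\vt^2,\qquad
(\lambda y/R^2)^{\cdot}\ge y^2/R^2-7|\lambda| .
\]
Put $P=\vt y-\kappa\lambda+\frac1{10}(\vt\kappa^3+\lambda y/R^2)$, with $P=0$ at rest. Then $P$ is locally Lipschitz in time, $|P|\le CR^5$, and $\dot P\ge cR^4\ge c'|P|^{4/5}$. So $\{P\ne0\}$ has measure at most $C\eps$. The set $\{P=0\}$ is connected and contains the rest times. If it has positive length, then $R=0$ on it.

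(b) Suppose that the actions of a sequence of solutions on $[0,1]$ tend to $0$. Then $\kappa$ stays bounded, and $\vt\to0$ in $C^1$ modulo $2\pi$. Eventually $\lambda$ has zeros in both $[0,\frac13]$ and $[\frac23,1]$, since otherwise $\kappa$ would change by $\frac13$. As $\ddot\lambda\to0$, we get $R\to0$ uniformly, and (a) yields an interior rest time. Hence a unit interval without one has action at least $c$.
\end{proof}

The {\em rank} $\rk\gamma$ of a critical pair $\gamma$ is the number of components of its set of rest times. Between two components $\vt$ must move a distance $1$ from $2\pi\Z$ and come back, which takes time at least $2\sqrt2$. Therefore
\begin{equation}\label{rank}
\rk\gamma\le1+L\sqrt{b/8}.
\end{equation}

\begin{lemma}[Convexity]\label{lem:convex}
Let $\vt$ come from a solution of \eqref{sys} on a compact interval. Let $\tilde\vt\ne\vt$ have the same values and first derivatives at the ends, with $|\ddot{\tilde\vt}|\le1$. If $|\vt|,|\tilde\vt|\le\pi/2$, then $\tilde\vt$ has strictly larger action.
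\end{lemma}
\begin{proof}
Since $U$ is strictly convex on $[-\pi/2,\pi/2]$, the difference of the actions exceeds $\int\ddot\lambda(\tilde\vt-\vt)=\int\lambda(\ddot{\tilde\vt}-u)\ge0$.
\end{proof}

\subsection{Null solutions and laps}

A solution of \eqref{sys} with $h=0$ is called {\em null}. A solution with a rest time is null, and a null solution is never opposed.

At a zero of $\lambda$ on a null solution we have $\kappa y=U(\vt)\ge0$. Away from rest, either $y\ne0$, or $y=0$, $\vt\in2\pi\Z$ and $\dddot\lambda=\kappa\ne0$. In both cases $\lambda$ changes sign, in a direction determined by the state. Hence, until it reaches rest, a null solution is unique in both time directions and depends continuously on its initial state.

At a switch the old control satisfies $u\kappa\ge0$ and the new one satisfies $u\kappa\le0$. So each arc between two switches contains exactly one zero of $\kappa$, possibly at an endpoint. We call this point, or the value of $\vt$ there, the {\em vertex} of the arc. The piece between the vertices $a,a'$ of consecutive arcs is a {\em lap}. It consists of two spiral pieces, each of duration $\sqrt{|a'-a|}$. We can have $a=a'$ only if $a\in2\pi\Z$.

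For $a<a'$, put $\delta=a'-a$ and $\mu=(a+a')/2$. The action of the lap is
\[
S(a,a')=\int_0^{\sqrt\delta}\big(U(a+t^2/2)+U(a'-t^2/2)\big)\,dt,
\]
and we set $S(a',a)=S(a,a')$. Note that $S(-a,-a')=S(a,a')$. With subscripts denoting partial derivatives, and still for $a<a'$,
\begin{equation}\label{Sder}
\begin{gathered}
S_2=\int_0^{\sqrt\delta}\sin(a'-t^2/2)\,dt+\frac{U(\mu)}{\sqrt\delta},\qquad S_{12}=\frac{U(\mu)}{2\delta^{3/2}},\\
S_{22}=\int_0^{\sqrt\delta}\cos(a'-t^2/2)\,dt+\frac{\sin\mu}{\sqrt\delta}-\frac{U(\mu)}{2\delta^{3/2}} .
\end{gathered}
\end{equation}

Now vary the initial values of $\vt,\kappa$ and the durations of finitely many spiral pieces of a null solution. The first variation of the action is
\begin{equation}\label{fv}
dA=[\,y\,d\vt-\lambda\,d\kappa\,].
\end{equation}
Indeed, on one piece the variation $\eta$ of $\vt$ is affine, so $\int\eta\sin\vt=[y\eta-\lambda\dot\eta]$. A change $d\tau$ of the duration adds $U\,d\tau=(\kappa y-\lambda u)\,d\tau$. The terms at the junctions cancel.

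In particular, $y=-S_1$ at the start of a lap and $y=S_2$ at its end. Consecutive laps with distinct vertices therefore satisfy
\begin{equation}\label{rec}
S_2(a_{i-1},a_i)+S_1(a_i,a_{i+1})=0 .
\end{equation}
Conversely, a sequence which strictly rises and falls in turn and solves \eqref{rec} is the vertex sequence of a null solution. To see this, put $\lambda=\kappa\int_{\bar t}^tU(\vt)\kappa^{-2}\,dt$ on each lap, where $\bar t$ is its middle time. Differentiation gives \eqref{sys} and $h=0$. At a vertex $\lambda=-uU$ from both sides, and \eqref{rec} makes $y$ continuous.

\begin{lemma}[Laps Minimize Action]\label{lem:lap}
Let $\vt$ run from $a$ to $a'$ and stay between these values, with $|\ddot\vt|\le1$ and $\dot\vt=0$ at both ends. Then its action is at least $S(a,a')$. If equality holds and $U(\vt)>0$ a.e., then $\vt$ is the lap.
\end{lemma}
\begin{proof}
Say $a<a'$. Bringing $\dot\vt$ to zero, forwards or backwards in time, changes $\vt$ by at least $\dot\vt^2/2$. Hence $|\dot\vt|\le v(\vt):=\sqrt{2\min(\vt-a,a'-\vt)}$, and the action is at least $\int_a^{a'}(U/v)\,d\vt=S(a,a')$. In the equality case $a<\vt<a'$ and $\dot\vt=v(\vt)$ a.e.
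\end{proof}

\section{Tails and Necks}\label{sec:necks}

Let $I=[0,\pi/4]$ and $s(x,x')=S(-x',x)$ for $x,x'\in I$. This is the action of a lap whose vertices lie on opposite sides of a level in $2\pi\Z$, at distances $x$ and $x'$ from it. We call these distances {\em amplitudes}.

The function $s$ is symmetric and $C^1$. With $\delta=x+x'$ we have $|\mu|\le\delta/2$, so \eqref{Sder} gives
\begin{equation}\label{sconv}
s\asymp\delta^{5/2},\qquad s_{12}\le0,\qquad s_{11}-|s_{12}|\ge\big(\cos\tfrac\pi4-\tfrac12-\tfrac18\big)\sqrt\delta\ge c\sqrt\delta .
\end{equation}
Thus $s$ is strictly convex and submodular. Moreover,
\begin{equation}\label{sbdry}
s_1(\pi/4,x')\ge c,\qquad s_1(0,x')=-\int_0^{\sqrt{x'}}\Big(1-\frac t{\sqrt{x'}}\Big)\sin\frac{t^2}2\,dt<0\quad(x'>0).
\end{equation}

Let $F(x)$ be the minimum of $\sum_{i\ge0}s(x_i,x_{i+1})$ over sequences in $I$ with $x_0=x$. The minimizer exists by lower semicontinuity and is unique by strict convexity. It has the form $x_{i+1}=f(x_i)$. The function $F$ is convex and continuous, $F(x)\asymp x^{5/2}$, and $f$ is continuous.

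For $x>0$, \eqref{sbdry} shows that $0<x_i<\pi/4$ for all $i\ge1$. So the vertices $(-1)^ix_i$ solve \eqref{rec}. The resulting null solution has finite duration by Lemma~\ref{lem:rest}(b), and it ends at rest after infinitely many arcs. We call it, and its images under the symmetries of \eqref{sys}, a {\em tail} of amplitude $x$. A tail is incoming or outgoing according to the direction of time.

Let $q=k^2\approx0.0586$, where $k$ is the root in $(0,1)$ of $k^4-3k^3-4k^2-3k+1$. This is the classical ratio in Fuller's problem \cite{Ful,ZB}.

\begin{lemma}[Tails]\label{lem:tail}
A solution that arrives at rest from states not at rest does so along a tail. More precisely, it is a tail from any vertex after which it stays within $\pi/4$ of its final level. There is $\eps_0>0$ such that $f$ is analytic on $[0,2\eps_0)$, with $f'(0)=q$. The action $F$, the duration and the integral $Y$ of a tail are analytic in $x\in(0,2\eps_0)$.
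\end{lemma}
\begin{proof}
Take the final level to be $0$. If $\kappa>0$ just before the arrival, then successively $\vt<0$, $y>0$, $\lambda<0$ and $u=1$. This contradicts $\kappa\to0$. The case $\kappa<0$ is symmetric, so $\kappa$ has zeros arbitrarily close to the arrival time. From a zero as in the statement, compare the solution with the tail of the same amplitude, prolonging both by rest. By Lemma~\ref{lem:convex} they coincide. The amplitude is not $0$, since otherwise the solution would already be at rest.

By \eqref{Sder}, $s_1(x,px)=x^{3/2}\Psi(x,p)$, where $\Psi$ is analytic near $\{0\}\times(0,\infty)$ and
\[
\Psi(0,p)=\frac{23+10p-p^2}{24\sqrt{1+p}},\qquad\partial_p\Psi(0,p)=-\frac{(1-p)^2}{16(1+p)^{3/2}} .
\]
In terms of $p_i=x_{i+1}/x_i$, equation \eqref{rec} reads $\Psi(x_{i+1},p_{i+1})+\Psi(x_{i+1},1/p_i)=0$. The equation for $k$ gives $\Psi(0,q)+\Psi(0,1/q)=0$. So $(x_i,p_i)\mapsto(x_{i+1},p_{i+1})$ is an analytic map near its fixed point $(0,q)$, with eigenvalues $q$ and $q^{-5/2}$.

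The stable manifold of this fixed point is an analytic graph over $x$. Its orbits with $x>0$ give solutions arriving at rest, so the graph is $p=f(x)/x$. The series for the action, the duration and $Y$ converge geometrically in a complex neighbourhood of each small $x>0$.
\end{proof}

We take $\eps_0$ small. The limit $\chi(x)=\lim_iq^{-i}f^i(x)$ is then continuous and increasing on $[0,\eps_0]$, with $\chi\circ f=q\chi$ and $\chi(x)\asymp x$. Put $\zeta_i=(x_{i+1}-f(x_i))/x_i$. Since $\zeta=0$ is invariant, solutions of \eqref{rec} near the fixed point satisfy
\begin{equation}\label{hyp}
x_{i+1}=qx_i\big(1+O(x_i+|\zeta_i|)\big),\qquad\zeta_{i+1}=q^{-5/2}\zeta_i\big(1+O(x_i+|\zeta_i|)\big).
\end{equation}

For $N\ge2$, let $V_N(x,x')$ be the minimum of $\sum_{i<N}s(x_i,x_{i+1})$ over sequences in $I$ with $x_0=x$ and $x_N=x'$. Put
\[
V_\infty(x,x')=F(x)+F(x'),\qquad W_N=V_N-V_\infty .
\]
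These functions are bounded uniformly in $N$, and $V_N$ is convex and continuous.

\begin{lemma}[Necks Are Cheaper Than Tails]\label{lem:neck}\
\begin{itemize}
\item[(a)] $W_N\ge-C/N$. For $x,x'$ in a compact subset of $(0,\pi/4]$ and all large $N$, we have $W_N<0$.
\item[(b)] For $x,x'$ in a compact subset of $(0,\eps_0]$ and all large $N$, we have $-W_N\asymp q^{5N/4}$. The minimizer satisfies $|s_1(x_0,x_1)-F'(x)|\le C|W_N|$, and likewise at the other end.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\Delta(x,x')=s(x,x')+F(x')-F(x)$. As a function of $x'$ it has minimum $0$ at $f(x)$. By \eqref{sconv}, $\Delta(x,x')\ge c\sqrt x\,(x'-f(x))^2$. Let $e=x_l$ be the least term of the minimizer. Since $V_N\le C$, we have $e^{5/2}\le C/N$. Telescoping gives
\begin{equation}\label{tele}
W_N+2F(e)=\sum_{i<l}\Delta(x_i,x_{i+1})+\sum_{i\ge l}\Delta(x_{i+1},x_i)\ge0 .
\end{equation}
Hence $W_N\ge-Ce^{5/2}\ge-C/N$.

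Let $v_i=f^i(x)$ and $v_i'=f^{N-i}(x')$. For large $N$ the sequence $\max(v_i,v_i')$ has end values $x$ and $x'$. With $m_i=\min(v_i,v_i')$, submodularity gives
\[
W_N\le-\sum_{i<N}s(m_i,m_{i+1})<0 .
\]
This proves (a). In case (b), $m_{\lfloor N/2\rfloor}\asymp q^{N/2}$, so $W_N\le-cq^{5N/4}$.

It remains to estimate $e$ and $\zeta_0$. As $W_N<0$, \eqref{tele} gives $|\zeta_i|\le C(e/x_i)^{5/4}$ for $i<l$. Fix a large constant $M$, and let $l_1$ and $l_2$ be the first and last indices with $x_i<Me$. For $i<l_1$ the number $\zeta_i$ is small, so $x_{i+1}\le x_i/2$. Therefore $\sum_{i<l_1}(x_i+|\zeta_i|)\le C$, and \eqref{hyp} yields
\[
e\asymp x_{l_1}\asymp q^{l_1},\qquad|\zeta_0|\le Cq^{5l_1/2}\le Ce^{5/2}.
\]
By symmetry $e\asymp q^{N-l_2}$. Finally, $\Delta\ge0$ implies
\[
c\,(l_2-l_1)\,e^{5/2}\le\sum_{l_1\le i<l_2}s(x_i,x_{i+1})\le W_N+F(x_{l_1})+F(x_{l_2})\le Ce^{5/2}.
\]
So $l_2-l_1\le C$ and $e\asymp q^{N/2}$. Thus $-W_N\asymp q^{5N/4}$ and $|\zeta_0|\le C|W_N|$. Since $F'(x)=s_1(x,f(x))$, this proves (b).
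\end{proof}

\section{Construction of Local Minimizers}\label{sec:constr}

We join necks by long laps. For $a<a'$ and $\delta\to\infty$, \eqref{Sder} and the Fresnel integrals give $S=2\sqrt\delta+O(1)$ and
\begin{equation}\label{long}
S_1=\sqrt{\pi/2}\,\sin(a+\tfrac\pi4)+O(\delta^{-1/2}),\qquad S_2=\sqrt{\pi/2}\,\sin(a'-\tfrac\pi4)+O(\delta^{-1/2}).
\end{equation}
By \eqref{Sder}, these two formulas may be differentiated once more with the same error.

\begin{theorem}[Strict local minimizers for all data]\label{thm1}
Under Assumption~\ref{ass} there is a constant $C$, depending on the data, with the following property. For every $m\ge1$, Problem~(P) has a family of strict local minimizers whose spiralities lie in $(0,Cm^2]$ and form a set of order type $\omega^m$. Each of them consists of one straight segment and infinitely many spiral arcs, which accumulate exactly at the two ends of the segment. Moreover, $\cB$ contains a subset of order type $\omega^\omega$.
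\end{theorem}
\begin{proof}
Rotate the plane so that $Z=D>0$. Fix $\phi_1\in(0,\pi/3)$ such that neither $\theta_0$ nor $\theta_f$ is congruent modulo $2\pi$ to any $\phi$ with $0<|\phi|\le\phi_1$. Choose signs $\sigma_0,\sigma_f$ with $\sigma_0\kappa_0\ge0$ and $\sigma_f\kappa_f\ge0$. It suffices to treat those $m$ for which $\sigma_f=(-1)^{m+1}\sigma_0$. The integer $n$ below is large, and is chosen independently of $m$.

\medskip\noindent{\em Step 1: a convex problem.} Let $\bN=(N_0,\dots,N_m)$, where $N_0=\infty$ and each other entry is a positive even integer or $\infty$. For $0\le j\le m$, form a neck with vertices
\[
\sigma_0(-1)^j\big(2\pi n+(-1)^ix_{j,i}\big),\qquad x_{j,i}\in I,\quad0\le i\le N_j .
\]
If $N_j=\infty$, use instead an incoming and an outgoing tail at this level. In all cases the two outer vertices of the neck overshoot the level, away from $0$.

Join consecutive necks by single laps. For $|\phi|\le\phi_1$ and $0\le r\le1$, add a first lap starting at the vertex $a_0=\theta_0-\phi-\sigma_0r^2\kappa_0^2/2$ and a last lap ending at $a_f=\theta_f-\phi+\sigma_fr^2\kappa_f^2/2$. Truncate these two laps near $a_0$ and $a_f$, where $\kappa=r\kappa_0$ and $\kappa=r\kappa_f$. The end conditions on $\vt$ and $\kappa$ then hold.

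Minimize the total action over all amplitudes. By \eqref{long}, each long lap is strictly convex in its overshoots. Its derivative in an overshoot is negative at $0$ and is $O(n^{-1/2})$ at $\pi/4$. By \eqref{sconv} and \eqref{sbdry}, the minimizer is unique and all its amplitudes lie in $(0,\pi/4)$. It therefore solves \eqref{rec} and defines a null solution.

Let $\cA_\bN(\phi,r)$ be the minimum. Uniformly in all parameters, $\cA_\bN\asymp m\sqrt n$. By uniqueness, the overshoots depend continuously on $(\phi,r)$. The envelope theorem and \eqref{fv} give
\[
\partial_\phi\cA_\bN=-Y=O(1),\qquad\partial_r\cA_\bN=O(1),
\]
because $y$ and $\lambda$ are bounded at the two ends by \eqref{long}.

\medskip\noindent{\em Step 2: matching the data.} Put $\Phi_\bN=D\cos\phi+r\cA_\bN$. Then $\partial_r\Phi_\bN\ge1$. So $\max_\phi\Phi_\bN$ increases from the value $D<L$ at $r=0$, and equals $L$ at a unique point
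\[
r=r_\bN\asymp1/(m\sqrt n).
\]
Since $\partial_\phi\Phi_\bN=-D\sin\phi-rY$ and $r$ is small, the maximum is attained at an interior $\phi$. Both equations in \eqref{constr} hold there.

Let $T$ be the total duration of the laps. Then $T-\cA_\bN=\int\cos\vt=O(m)$, since Fresnel integrals are bounded and each neck has bounded duration by Lemma~\ref{lem:rest}(b). Hence
\[
L/r-T=(D\cos\phi)/r-O(m)>0 .
\]
Insert a rest interval of this length into neck $0$. We obtain a feasible curve of spirality $b_\bN=r_\bN^{-2}$.

We can also arrange that $U(a_0)>0$ whenever $\kappa_0=0$, and likewise at the other end. By the choice of $\phi_1$, this can fail only if $\theta_0\in2\pi\Z$ and $\phi=0$, and $\phi=0$ forces $Y=0$. But then $\sigma_0$ is at our disposal. At $\phi=0$, \eqref{long} shows that the initial value of $y$ tends to $-\sigma_0\sqrt\pi/2$ as $n\to\infty$. The final value tends to a limit independent of $\sigma_0$. So one choice of $\sigma_0$ excludes $\phi=0$, and this serves both ends. From now on $n$ is fixed.

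\medskip\noindent{\em Step 3: strict local minimality.} Suppose that $N_1,\dots,N_m$ are finite. Let $\tilde\theta$ be feasible and $C^1$-close to our curve, with spirality at most $b_\bN$. Normalize it with the same $\phi$ and $r$. Then $|\ddot{\tilde\vt}|\le1$, and by \eqref{constr} its action equals $\cA_\bN$.

Choose a vertex of amplitude less than $\eps_0$ on each tail of neck $0$. Call the part between these two vertices the middle part. Outside it there are finitely many laps. Cut $\tilde\vt$ at its extremum in a small window around each of their vertices. Lemma~\ref{lem:lap} bounds the action of each piece below by that of the lap with the same extreme values.

The first and last pieces need a comment. If $\kappa_0\ne0$, we first restore the truncated part of the first lap to both curves. If $\kappa_0=0$, the extremum of $\tilde\vt$ may occur at a small time $t'>0$. It then differs from $a_0$ by at most $t'^2/2$. This lowers $S$ by $O(t'^2)$, but the interval $[0,t']$ costs at least $t'U(a_0)/2$. So the bound with vertex $a_0$ still holds, and is strict unless $t'=0$. The other end is the same.

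On the middle part, compare $\tilde\vt$ with the two tails issuing from its end values, joined by a rest interval which fills the remaining time. That time is positive, by closeness and Lemma~\ref{lem:tail}. By Lemma~\ref{lem:convex}, the two tails again give a lower bound for the action.

The sum of these bounds is the action of an admissible choice of amplitudes, so it is at least $\cA_\bN$. Equality must hold throughout. Uniqueness in Step 1 and the equality cases of the two lemmas give $\tilde\vt=\vt$.

\medskip\noindent{\em Step 4: the order type.} Let $\bN'$ arise from $\bN$ by replacing an entry $N_j=\infty$, $j\ge1$, by a large even $N$. The overshoots for $\bN$ lie in a compact subset of $(0,\pi/4)$. So Lemma~\ref{lem:neck}(a) gives
\[
\cA_\bN-C/N\le\cA_{\bN'}<\cA_\bN
\]
for all $(\phi,r)$. Hence $b_{\bN'}<b_\bN$, and $b_{\bN'}\to b_\bN$ as $N\to\infty$.

Suppose that $l\ge1$ of the entries $N_1,\dots,N_m$ are infinite. By induction on $l$, every interval $(b_\bN-\eps,b_\bN)$ contains a set of order type $\omega^l$ of values of the minimizers in Step 3. Take $l=m$, and recall that $b_\bN\asymp m^2$. For a rapidly increasing sequence of values of $m$ these sets lie in disjoint intervals, and their union has order type $\omega^\omega$.
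\end{proof}

\begin{remark}
These curves have curvature at most $Cm$ in modulus. They remain strict local minimizers under the constraint $|\dot\theta|\le a$ of \cite{KNS} whenever $a\ge Cm$.
\end{remark}

\section{Classification of Locally Minimal Values}\label{sec:class}

We use three standard facts from real analytic geometry \cite{BM,DM,Loj}.
\begin{itemize}
\item[(A1)] An analytic function on a compact semianalytic set has finitely many local minimum values. This follows by stratifying the function.
\item[(A2)] A subanalytic set whose projection to $\R^d$ has countable fibres has dimension at most $d$. An analytic image in $\R^3$ of a subanalytic set of dimension at most $2$ has measure zero.
\item[(A3)] ({\L}ojasiewicz.) If $\Lambda$ is analytic near a critical point $w_*$, then $|\Lambda(w)-\Lambda(w_*)|\le C|\nabla\Lambda(w)|^{1+\alpha}$ near $w_*$, for some $\alpha>0$.
\end{itemize}

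\subsection{Second-order conditions}

Let $\vt$ be a normalized local minimizer. Let $t_1<t_2<t_3$ be switching times with $\cos\vt\ne0$ on $[t_1,t_3]$. The associated {\em hat} is the piecewise linear function $\eta$ with nodes $t_i$, support $[t_1,t_3]$ and height $1$. Let $d_i$ be the jump of $\dot\eta$ at $t_i$.

Move the three switching times so that $\vt$ and $\kappa$ are unchanged after the last of them. These are two independent conditions, so we obtain a smooth family $\vt_\tau$ with $\partial_\tau\vt_\tau=\eta$ at $\tau=0$. The time $t_i$ moves by $|d_i\tau|/2+O(\tau^2)$. Since $\int(\vt_\tau-\vt)\sin\vt=\int\lambda(u_\tau-u)$, the changes in $A$ and $Y$ are
\begin{equation}\label{hat}
\Delta A=\tfrac12Q\tau^2+o(\tau^2),\qquad\Delta Y=Y'\tau+O(\tau^2),
\end{equation}
where
\[
Q=\int\eta^2\cos\vt+\tfrac12\sum_i|y(t_i)|\,d_i^2,\qquad Y'=\int\eta\cos\vt\ne0 .
\]
A {\em variation} of $\vt$ is a function $\tilde\vt$ on the same interval, with the same values and first derivatives at the ends, and with $|\ddot{\tilde\vt}|\le1$. We require it to contain, up to a small time shift, the piece of $\vt$ over a fixed neighbourhood of $[t_1,t_3]$.

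\begin{lemma}[Second-Order Test]\label{lem:test}
Let $K>Q/(2Y'^2)$. Every variation with sufficiently small time shift and $C^1$-distance from $\vt$ satisfies $\Delta A+K(\Delta Y)^2\ge0$.
\end{lemma}
\begin{proof}
Suppose that arbitrarily close variations violate the inequality. Apply the hat deformation to restore $Y$. By \eqref{hat} we obtain arbitrarily close functions with $\Delta Y=0$ and $\Delta A<0$.

There is a function $\psi$ with the end values and end derivatives of $\vt$ and with $\|\ddot\psi\|_\infty<1$. Otherwise $u$ would have least supremum norm subject to its zeroth and first moments. By duality it would be the sign of an affine function, whereas it switches three times.

Consider $(1-\epsilon)\tilde\vt_\tau+\epsilon\psi$. Near $\epsilon=\tau=0$ and $\tilde\vt=\vt$, the partial derivatives of $(A,Y)$ in $(\epsilon,\tau)$ are close to their values at that point. There
\[
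\partial_\epsilon A=\int\lambda(\ddot\psi-u)>0,\qquad\partial_\tau A=0,\qquad\partial_\tau Y=Y'\ne0 .
\]
Thus $A$ increases with $\epsilon$, at a rate bounded below, along the curve on which $Y$ is constant. It regains its original value at a small $\epsilon>0$. By \eqref{constr} the resulting curve is feasible. Its spirality is smaller, which contradicts local minimality.
\end{proof}

\begin{lemma}[Few Arcs Near Opposed States]\label{lem:opp}
There are absolute constants $\eps_1$ and $C$ such that, on any interval where $|\vt-\pi|+|\kappa|\le\eps_1$, a normalized local minimizer consists of at most $C$ spiral arcs and segments.
\end{lemma}
\begin{proof}
Let $J$ be the convex hull of the zeros of $\lambda$ in the interval. We have $h+2=\kappa y+|\lambda|+1+\cos\vt$, and $y=0$ at a positive maximum of $|\lambda|$ on $J$. If $h+2\le0$, then $\lambda=0$ on $J$, so $J$ is a point or a segment and we are done. Otherwise write $h+2=\eps^4$. Then $|\lambda|\le\eps^4$ on $J$.

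The function $\lambda^{(4)}=u\cos\vt-\kappa^2\sin\vt$ is bounded by $2$. If four zeros of $\lambda$ lie in an interval of length $\ell$, Rolle's theorem gives $|\lambda^{(i)}|\le2\ell^{4-i}$ there for $i\le3$. Hence $\eps^4\le C\ell^4$. So $\lambda$ has at most $C(1+|J|/\eps)$ zeros, and it suffices to bound $|J|/\eps$.

On an arc, $\lambda^{(4)}$ has constant sign and modulus at least $\frac12$. Taking a fourth difference shows that each arc in $J$ has length at most $C\eps$. If $|J|\ge\eps$, interpolation between the bounds on $\lambda$ and $\lambda^{(4)}$ gives $|y|\le C\eps^3$ on $J$.

Fix a large $M$. If $|J|/\eps$ is large enough, there are two hats with disjoint supports whose sides all have length between $M\eps$ and $2M\eps$. Both have $Q\le-cM\eps+C\eps/M^2<0$. Deforming along the second hat gives $\Delta A<0$. This contradicts Lemma~\ref{lem:test} for the first hat, with $K=0$.
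\end{proof}

\subsection{The exceptional data}

Consider nonconstant null solutions that end at rest and have no interior rest time. Such a solution is a {\em loop} if it also starts at rest, and an {\em entry} otherwise. An {\em exit} is an entry reversed in time. Step 1 of Theorem~\ref{thm1}, with $N_0=N_1=\infty$ and $n\to\infty$, gives loops of arbitrarily large action.

\begin{lemma}[Countability]\label{lem:count}
Up to shifts of $\vt$ by $2\pi\Z$, there are countably many loops. For each initial value of $(\vt,\kappa)$, there are countably many entries.
\end{lemma}
\begin{proof}
Let $\xi_\sigma$, for $\sigma$ in an open interval $J$, be one of the following analytic curves of states with $h=0$.
\begin{itemize}
\item[(i)] The vertices $(\sigma,0,U(\sigma),F'(\sigma))$ of outgoing tails, for $0<\sigma<\eps_0$.
\item[(ii)] For fixed $(\vt,\kappa)$, one of the two open lines or half-lines which make up the set $\kappa y+|\lambda|=U(\vt)$, apart from at most one point.
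\end{itemize}
No $\xi_\sigma$ is at rest. Both $\kappa$ and the initial control are independent of $\sigma$. Put $B=F(\sigma)$ in case (i) and $B=0$ in case (ii), so that $dB=y\,d\vt$ along the curve.

Let $G$ be the set of $\sigma$ for which the solution from $\xi_\sigma$ reaches rest, and let $A_\sigma$ be its action up to that time. We claim:
\begin{quote}
if $G$ is uncountable, then $G=J$ and $A_\sigma+B$ is constant.
\end{quote}
The claim implies the lemma. Up to symmetry, every loop passes through the curve (i), so in case (i) all loops would have the same action, which is false. In case (ii) the durations would be bounded by Lemma~\ref{lem:rest}(b). The initial value of $y$, which is $-\int\sin\vt$, would then be bounded, and this is also false.

For $n\ge1$, let $G_n$ be the set of $\sigma$ for which the vertex of the arc following the $n$th switch starts a tail of amplitude $x_n(\sigma)<\eps_0$. These sets increase with $n$, and their union is $G$.

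Fix $\sigma_*\in G_n$. For $\sigma$ near $\sigma_*$, the first $n$ switching times persist. Each is a zero of the analytic continuation of $\lambda$ from the preceding arc, of order $1$ or $3$ at $\sigma_*$. It is the only real zero nearby. For order $3$ this holds because $\kappa\ne0$ and $(\lambda/\kappa)^{\cdot}=U(\vt)/\kappa^2$ on that continuation.

By Weierstrass preparation and Puiseux's theorem, such a zero is an analytic function of the real cube root of the parameter. Indeed, for order $3$ the Weierstrass polynomial either has a real linear factor, or is irreducible and has a real Puiseux branch of index $3$. By induction, the state at the vertex in question is analytic in $(\sigma-\sigma_*)^{1/3^n}$.

Membership in $G_n$ is locally one analytic equation in this parameter: $y$ must take its value on the tail. So every point of $G_n$ is either isolated in $G_n$ or interior to it. On the interior, $A_\sigma+B$ is locally constant by \eqref{fv}.

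If $G$ is uncountable, the union of these interiors is therefore nonempty. Let $O$ be one of its components, and suppose that $O$ has an endpoint $\bar\sigma\in J$. As $\sigma\to\bar\sigma$ in $O$, the actions are bounded, and hence so are the times to reach rest. By continuous dependence, $\bar\sigma\in G$.

The function $g(\sigma)=q^{-n}\chi(x_n(\sigma))$ does not depend on the choice of $n$ with $\sigma\in G_n$, and it is continuous on $O$. By backward uniqueness, whenever $q^ng(\sigma)\le\chi(\eps_0)$, the vertex following the $n$th switch starts a tail of amplitude $\chi^{-1}(q^ng(\sigma))$.

Suppose that $g$ is unbounded near $\bar\sigma$. Then it takes values of the form $q^{-n}\chi(\eps_0)$ at points $\sigma$ arbitrarily close to $\bar\sigma$. Modulo $2\pi$, the corresponding states $\xi_\sigma$ all lie on the backward continuations, for a bounded time, of the two tails with initial vertex $\pm\eps_0$. Only finitely many arcs of these continuations come near $\xi_{\bar\sigma}$, since that state is not at rest. Each arc takes the given value of $\kappa$ at most once. This is a contradiction.

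So $g$ is bounded near $\bar\sigma$. Then a single $G_n$ contains both $\bar\sigma$ and the nearby part of $O$. Thus $\bar\sigma$ is not isolated in $G_n$, so it is interior, contrary to the choice of $O$. Hence $O=J$, which proves the claim.
\end{proof}

Call the data {\em regular} if every critical pair of positive rank has a rest interval of positive length and is not at rest at either endpoint.

\begin{lemma}[Almost All Data Are Regular]\label{lem:regular}
For fixed $\theta_0,\theta_f,\kappa_0,\kappa_f$, the data are regular for almost every $(Z,L)$.
\end{lemma}
\begin{proof}
A critical pair of positive rank consists of an entry, finitely many loops, an exit, and rest intervals of total length $\ell\ge0$. The entry or exit is absent if that end is at rest. By Lemma~\ref{lem:count} there are countably many choices for the loops and the levels, so we may fix them.

An entry is described by its initial state, finitely many arc durations and the amplitude of a final small tail. These parameters satisfy analytic equations, together with sign conditions on $\lambda$ along the arcs. So the entries form a countable union of subanalytic sets, on which the duration, $A$ and $Y$ are analytic. The same holds for exits.

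Consider the quadruples ($\phi$, $r$, entry, exit) with the prescribed end values of $\vt$ and $\kappa$. Their fibres over $(\phi,r)$ are countable by Lemma~\ref{lem:count}. By (A2), they form countably many subanalytic sets of dimension at most $2$. The point $(Z,L)\in\R^3$ is an analytic function of the quadruple and $\ell$.

If $\ell=0$, there are thus at most two parameters. If an end is at rest, then $\phi$ lies in a countable set, and there are again at most two parameters, including $\ell$. In both cases $(Z,L)$ lies in a set of measure zero.
\end{proof}

\subsection{Accumulation from below}

Fix $\beta>0$. Let $\cK$ be the closure of the set of critical pairs that belong to local minimizers with $0<b\le\beta$. This set is compact.

\begin{lemma}[One-Sided Accumulation]\label{lem:local}
Let the data be regular, let $\gamma_*\in\cK$, and put $b_*=b(\gamma_*)$. Every $\gamma\in\cK$ sufficiently close to $\gamma_*$ satisfies either $b(\gamma)=b_*$, or
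\[
b(\gamma)<b_*\quad\mbox{and}\quad0<\rk\gamma<\rk\gamma_* .
\]
\end{lemma}
\begin{proof}
Suppose first that $\rk\gamma_*=0$. Near a time where one of $\lambda_*,\dot\lambda_*,\ddot\lambda_*,\dddot\lambda_*$ is nonzero, nearby switching functions have at most three zeros. Near any other time, Lemma~\ref{lem:opp} applies. So the local minimizers near $\gamma_*$ consist of a bounded number of arcs and segments.

For each pattern of controls, the feasible vectors of junction times and $b\le\beta$ form a compact semianalytic set. A local minimizer of (P) gives a local minimum of $b$ on this set. By (A1), only finitely many values occur. By continuity, $b=b_*$ on a neighbourhood of $\gamma_*$ in $\cK$.

Now suppose that $\rk\gamma_*\ge1$, and let $\gamma_j\to\gamma_*$ be critical pairs. We may pass to subsequences, and $j$ is always large. The normalized solutions converge. By regularity, $\gamma_*$ has a rest interval of positive length. By Lemma~\ref{lem:rest}(a), so does $\gamma_j$. In particular $\gamma_j$ is null and has positive rank.

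By regularity and Lemma~\ref{lem:tail}, each rest component of $\gamma_*$ lies between two tails. Choose a vertex of amplitude less than $\eps_0$ on each of these tails, and cut $\gamma_j$ at its corresponding vertices. This divides $\gamma_j$ into $\rk\gamma_*$ necks and some outer pieces. The outer pieces have a bounded number of arcs and no rest times.

Call a neck {\em closed} if it contains a rest time, and {\em open} otherwise. By Lemmas~\ref{lem:rest} and~\ref{lem:tail}, a closed neck consists of two tails and one rest component. So $\rk\gamma_j$ is the number of closed necks. An open neck has finitely many laps, and their number tends to infinity with $j$. We shall prove two statements.
\begin{itemize}
\item[(I)] If all necks are closed, then $b(\gamma_j)=b_*$.
\item[(II)] If some neck is open and $\gamma_j$ belongs to a local minimizer, then $b(\gamma_j)<b_*$.
\end{itemize}
Together they give $b\le b_*$ for nearby local minimizers, and by continuity for nearby points of $\cK$. By (I), a nearby point with $b\ne b_*$ has an open neck, and hence smaller rank. So the lemma follows from (I) and (II).

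\medskip\noindent{\em Step 1: the vertices of an open neck alternate about its level.} In this step $\gamma_j$ belongs to a local minimizer. Take the level to be $0$. By symmetry it suffices to exclude a vertex $a\le0$ on an arc with $u=-1$. Let the neighbouring vertices be $a-\delta_1$ and $a-\delta_2$. Each vertex of the tails of $\gamma_*$ persists with its sign, so $a,\delta_1,\delta_2\to0$.

Fix three switching times on a tail of $\gamma_*$. They persist and give a hat for $\gamma_j$, and the constant $K>0$ in Lemma~\ref{lem:test} can be chosen independently of $j$. We vary $a$ while keeping the other vertices fixed, and absorb the change of duration in the rest interval of $\gamma_j$.

If $a=0$, raise it to $\epsilon>0$. The arc has positive length, so some $\delta_i$ is positive. By \eqref{sbdry},
\[
\Delta A=\epsilon\big(s_1(0,\delta_1)+s_1(0,\delta_2)\big)+o(\epsilon)
\]
is negative to first order, while $\Delta Y=O(\epsilon)$. This contradicts Lemma~\ref{lem:test}.

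If $a<0$, then both $\delta_i$ are positive, and $\partial_aA=0$ by \eqref{rec}. Consider either lap, and put $p=|a|/\delta$. At $(a-\delta,a)$, Taylor expansion in \eqref{Sder} gives
\[
|a|S_{22}+S_2=-\delta^{3/2}\Big(\frac1{24}+\frac p{16}+\frac{3p^2}4+\frac{p^3}4\Big)\Big(1+O\big((|a|+\delta)^2\big)\Big).
\]
When we add the two laps, the terms $S_2$ cancel. Since $|a|\le(1+p_i)\delta_i$, we obtain
\[
\partial_a^2A\le-c\sum_i\sqrt{\delta_i}\,(1+p_i)^2 .
\]
The contribution of one lap to $\partial_aY$ is $\int_0^{\sqrt\delta}\cos(a-t^2/2)\,dt+\delta^{-1/2}\sin\mu$. Hence $|\partial_aY|\le C\sum_i\sqrt{\delta_i}\,(1+p_i)$, and $(\partial_aY)^2=o(|\partial_a^2A|)$ as $j\to\infty$. This again contradicts Lemma~\ref{lem:test}.

The amplitudes of an open neck therefore lie in $(0,\pi/4)$ and are critical for $\sum s(x_i,x_{i+1})$. By convexity they minimize this sum, so Lemma~\ref{lem:neck}(b) applies. Let $W^j$ be the sum of the terms $W_N$ over the open necks of $\gamma_j$. All these terms are negative, and $W^j\to0$. In case (I), put $W^j=0$.

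\medskip\noindent{\em Step 2: an analytic model.} We may assume that the outer pieces have a fixed pattern of controls. Describe them by a vector $w$ consisting of $\phi$, $r$, the initial vertex of each piece lying between two necks, and arc durations. The first piece starts from $(\theta_0-\phi,r\kappa_0)$. The last is described backwards from $(\theta_f-\phi,r\kappa_f)$. The final arc of each piece is run until $\kappa=0$, so its duration is not a variable. We may assume that the vectors $w_j$ of the $\gamma_j$ converge to some $w_*$.

Let $\cA(w)$ be the action of the outer pieces, plus $F$ of the amplitude at each cut. Put
\[
\Phi(w)=\operatorname{Re}(Ze^{-i\phi})+r\cA(w).
\]
By Lemma~\ref{lem:tail} this function is analytic near $w_*$, even if some limiting durations vanish. The action of $\gamma_j$ is $\cA(w_j)+W^j$, so \eqref{constr} gives
\begin{equation}\label{PhiL}
\Phi(w_j)-L=-r_jW^j .
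\end{equation}

Apply \eqref{fv} to the outer pieces. At a cut, the boundary term and the derivative of $F$ add up to $(F'(x_0)-s_1(x_0,x_1))\,dx_0$, with amplitudes numbered into the neck. This vanishes for a closed neck. It is $O(|W^j|)$ for an open neck, by Lemma~\ref{lem:neck}(b). Hence at $w_j$,
\[
d\cA=-[y]\,d\phi-[\lambda\kappa]\,\frac{dr}r+O(|W^j|),
\]
where the brackets refer to the ends of the whole curve.

By the second equation in \eqref{constr}, every partial derivative of $\Phi$ other than $\partial_r\Phi$ is $O(|W^j|)$ at $w_j$. Also $h=0$ gives $U=(\lambda\kappa)^{\cdot}+2|\lambda|$. Therefore
\[
\partial_r\Phi(w_j)=2\int|\lambda_j|+O(|W^j|)\longrightarrow2\int|\lambda_*|>0 .
\]

\medskip\noindent{\em Step 3: conclusion.} Put
\[
\Lambda(w,\nu)=r-\nu\,(\Phi(w)-L),\qquad\nu_j=1/\partial_r\Phi(w_j)\to\nu_*>0 .
\]
By Step 2, $\nabla\Lambda(w_j,\nu_j)=O(|W^j|)$. So $(w_*,\nu_*)$ is a critical point of $\Lambda$, with value $r_*$. By \eqref{PhiL} and (A3),
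\[
|r_j+\nu_jr_jW^j-r_*|\le C|W^j|^{1+\alpha}.
\]
If $W^j=0$, then $r_j=r_*$, which proves (I). If $W^j<0$, then $r_j-r_*=(\nu_*r_*+o(1))|W^j|>0$. Since $b=r^{-2}$, this proves (II).
\end{proof}

\begin{theorem}[Order type of the local minima]\label{thm2}
Fix $\theta_0,\theta_f,\kappa_0,\kappa_f$. For almost every $(Z,L)$ with $0<|Z|<L$, and more precisely whenever the data are regular, the following hold.
\begin{itemize}
\item[(a)] The set $\cB$ is well ordered, of order type $\omega^\omega$.
\item[(b)] For $m\ge1$, let $\beta_m$ be the element of $\cB$ whose predecessors have order type $\omega^m$. Then
\[
8(m-1)^2/L^2\le\beta_m\le Cm^2,
\]
where $C$ depends on the data.
\item[(c)] In any bounded interval, only finitely many elements of $\cB$ are attained by local minimizers consisting of finitely many arcs and segments.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:regular} we may assume that the data are regular. A strictly decreasing sequence in $\cB$ would give, for some $\beta$, a convergent sequence in $\cK$ whose values exceed the limiting value. Lemma~\ref{lem:local} forbids this, so $\cB$ is well ordered.

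We claim that each point of the $m$th derived set of the compact set $b(\cK)$ is the value of some $\gamma\in\cK$ with $\rk\gamma\ge m$. This is trivial for $m=0$. A point of the next derived set is a limit of distinct values $b(\gamma_j)$ with $\rk\gamma_j\ge m$. A subsequence of the $\gamma_j$ converges, and by Lemma~\ref{lem:local} its limit has rank at least $m+1$. This proves the claim.

If $\cB\cap[0,\beta]$ contains a set of order type $\omega^m$, then the supremum of that set lies in the $m$th derived set. By the claim and \eqref{rank},
\[
m\le1+L\sqrt{\beta/8}.
\]
So every bounded part of $\cB$ has order type less than $\omega^\omega$, and the order type of $\cB$ is at most $\omega^\omega$. Theorem~\ref{thm1} gives the reverse inequality. The last display gives the lower bound in (b), and Theorem~\ref{thm1} with $m+1$ in place of $m$ gives the upper bound.

If (c) failed, a sequence of local minimizers with finitely many arcs and distinct values would converge in $\cK$. By Lemma~\ref{lem:local} its terms would eventually have positive rank. They are not straight lines, so by Lemma~\ref{lem:tail} they would contain tails, and hence infinitely many arcs. This is a contradiction.
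\end{proof}

\begin{remark}
The proof also gives the rate of accumulation. In case (II) of Lemma~\ref{lem:local}, $b_*-b(\gamma_j)\asymp\sum q^{5N/4}$, where the sum runs over the open necks and $N$ is the number of laps in each.
\end{remark}

\section{Conclusion}

For all data with $0<|Z|<L$, Problem~(P) has infinitely many strict local minimizers below some finite level of spirality. No finite list of critical curves, such as the four computed in \cite[Example 1]{KNS}, can therefore be complete.

For almost all such data, the values of the local minimizers are nevertheless rigidly organized. The global minimum is separated from every other locally minimal value by a positive gap. Any procedure that moves from a local minimizer to a strictly better one stops after finitely many steps. Below any level, all but finitely many of the values require chattering.

We do not claim that the curves of Theorem~\ref{thm1} are global minimizers. We also leave open whether $\cB$ is well ordered for the exceptional data, when the endpoints coincide, or when a curvature bound is active.

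\begin{thebibliography}{99}\small
\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, {\em Publ. Math. IH\'ES} 67 (1988), 5--42.
\bibitem{BCL} J.-D. Boissonnat, A. C\'er\'ezo and J. Leblond, A note on shortest paths in the plane subject to a constraint on the derivative of the curvature, INRIA Report 2160, 1994.
\bibitem{DK} E. Degtiariova-Kostova and V. Kostov, Irregularity of optimal trajectories in a control problem for a car-like robot, INRIA report, 1998, HAL inria-00073279.
\bibitem{Ful} A. T. Fuller, Study of an optimum non-linear control system, {\em J. Electronics Control} 15 (1963), 63--71.
\bibitem{Gro} M. Gromov, Hyperbolic manifolds according to Thurston and J{\o}rgensen, {\em S\'eminaire Bourbaki} 546 (1979/80).
\bibitem{KKV} W. D. Kalies, J. Kwapisz and R. C. A. M. VanderVorst, Homotopy classes for stable connections between Hamiltonian saddle-focus equilibria, {\em Comm. Math. Phys.} 193 (1998), 337--371.
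\bibitem{KNS} C. Y. Kaya, L. Noakes and P. Schrader, Curves of minimax spirality, arXiv:2409.08644.
\bibitem{Loj} S. {\L}ojasiewicz, {\em Ensembles semi-analytiques}, IH\'ES notes, 1965.
\bibitem{MY} T. Miura and K. Yoshizawa, General rigidity principles for stable and minimal elastic curves, arXiv:2301.08384.
\bibitem{OW} S. Okabe and G. Wheeler, On ideal lemniscates, butterflies, and circular waves, arXiv:2608.22396.
\bibitem{Sac} Yu. L. Sachkov, Conjugate points in the Euler elastic problem, {\em J. Dyn. Control Syst.} 14 (2008), 409--439.
\bibitem{Sus} H. J. Sussmann, The Markov--Dubins problem with angular acceleration control, {\em Proc. 36th IEEE Conf. Decision and Control} (1997), 2639--2643.
\bibitem{VV} J. B. van den Berg and R. C. Vandervorst, Second order Lagrangian twist systems: simple closed characteristics, {\em Trans. Amer. Math. Soc.} 354 (2002), 1393--1420.
\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, {\em Duke Math. J.} 84 (1996), 497--540.
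\bibitem{ZB} M. I. Zelikin and V. F. Borisov, {\em Theory of Chattering Control}, Birkh\"auser, 1994.
\end{thebibliography}

\end{document}
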